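# Face Viscosity on the Birkhoff Polytope

Claude

*Autonomous unpublished manuscript*

### The Price of a Long Horizon, an Exponential Amplifier, and Exact Exponents for Four Streams

**Abstract.** Manifold-constrained hyper-connections (mHC) mix $n$ residual streams with a Sinkhorn-normalized matrix. Li, Sha, and Yang showed that logit gradient flow needs time linear in $L$ before $L$ such layers preserve all $n-1$ stream differences. We determine how much of this bound survives when $k$ differences may be lost. Under arbitrary bounded gradients, the least training time is $L^{1/\kappa+o(1)}$, where $\kappa=\kappa(n,k)$ is the value of a piecewise linear reachability problem. First, $\kappa\le 2^{O(k\log k)}$ for every $n$. In particular, the horizon $1/(1-\sigma_2)$ grows at most polynomially in time. Second, $\kappa\ge 2^{\Omega(k)}$, and gradient flow on one fixed smooth loss attains such an exponent along a sequence of times. Third, the first exponents are exactly $\kappa(n,0)=1$, $\kappa(n,1)=5/4$, and $\kappa(4,2)=67/40$. This settles the case of four streams, the width that mHC uses.

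**Keywords:** hyper-connections, Sinkhorn normalization, gradient flow, lower bounds, electrical networks

## 1 Introduction

Hyper-connections replace the residual stream of a network by $n$ streams and mix them in every layer (Zhu et al., 2025). In mHC the mixer $H$ is the doubly stochastic scaling of $\exp W$, for trainable logits $W$ (Xie et al., 2025). Such a mixer fixes the mean of the streams. On their differences it has singular values $\sigma_2\ge\dots\ge\sigma_n$. Li, Sha, and Yang (2026) call $1/(1-\sigma_2)$ the *horizon*: it bounds the number of layers over which a difference is remembered.

The same authors prove *vertex viscosity*. Under logit gradient flow, the distance from $H$ to the permutations decays no faster than $1/t$ (their Theorem 5.3). Hence $L$ layers need training time $\Omega(L)$ to preserve every difference (their Corollary 5.6). This controls $\sigma_n$. It does not control the horizon, because $\sigma_2$ is near one at every nearly block-diagonal mixer, even far from the vertices.

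Does the linear bound extend to the horizon? If not, does some polynomial bound hold, and with what exponent?

The difficulty is that an entry too small to receive gradient can still shrink, because the Sinkhorn scalings depend on the other logits. We show that this effect can be compounded exponentially, and not much more.

**Contributions.** Suppose that $L$ layers must preserve all but $k$ differences. The horizon is the case $k=n-2$.

1. **Levels and legal paths (Section 3).** The least training time is $L^{1/\kappa(n,k)+o(1)}$, where $\kappa$ is the value of a one-player game.
2. **Face viscosity (Section 4).** We prove $\kappa(n,k)\le 2^{O(k\log k)}$. A long horizon therefore has a polynomial price at every fixed width.
3. **An exponential amplifier (Section 5).** We prove $\kappa(n,k)\ge 2^{\Omega(k)}$, and we realize the example by gradient flow on one $C^\infty$ loss. Together the two bounds give $\log\kappa=k^{1+o(1)}$.
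4. **Four streams (Section 6).** For $n=4$ we find every exponent.

| differences preserved, $n=4$ | 3 | 2 | 1 (the horizon) |
|---|---|---|---|
| least training time | $L^{1+o(1)}$ | $L^{4/5+o(1)}$ | $L^{40/67+o(1)}$ |

Appendix C contains complete proofs.

**Related work.** The closest work is Li, Sha, and Yang (2026), which gives the bound $\kappa(n,0)\le1$ and the calculus of Section 2. Forde (2026) shows that large scores can drive a Sinkhorn layer to a disconnected face; we bound the training time that this takes. Mei et al. (2020) and Li et al. (2021) prove slow convergence of softmax policy gradient. Our example concerns the opposite phenomenon, unexpectedly fast motion.

Several tools have earlier sources. Our levels are max-balanced Hungarian scalings (Schneider and Schneider, 1991; Hook et al., 2019). The induction in Section 4 follows the pattern of boundedness proofs for perceptrons and successive projections (Block and Levin, 1970; Aharoni et al., 1984); we make it quantitative by counting spanning forests. Lemma 5.1 is an elementary form of the orbit theorem (Sussmann, 1973). The amplifier imitates a diode voltage multiplier (Cockcroft and Walton, 1932).

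## 2 Setting and notation

**Matrices.** The cells of an $n\times n$ matrix are the edges of $K_{n,n}$. Let $\mathcal T=\mathcal T_n$ be the space of matrices with zero row and column sums. Its orthogonal complement $\mathfrak s$ consists of the matrices $(a_i+b_j)$. An element of $\mathfrak s$ has the same sum on every permutation. A *cycle vector* has alternating entries $\pm1$ on one cycle and zeros elsewhere.

The norms $\|\cdot\|_1,\|\cdot\|_\infty$ and the operations $\exp,\log,\odot,\oslash$ are entrywise. The letter $C$ denotes constants that depend only on $n$.

**The chart.** Let $H=\Phi(W)$ be the doubly stochastic scaling of $\exp W$. We use two facts from Li, Sha, and Yang (2026, Lemmas 4.1, 4.2, and the proof of Lemma 5.1).

- **(F1)** The map $\Phi$ is smooth and $\mathfrak s$-invariant, and $\log\Phi(W)\in W+\mathfrak s$. Its differential is the self-adjoint map $A_Hg=H\odot(g-\hat g)\in\mathcal T$, where $\hat g\in\mathfrak s$ is the least-squares fit of $g$ with weights $H$. In particular, $A_H(\xi\oslash H)=\xi$ for $\xi\in\mathcal T$.
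- **(F2)** The fit $\hat g$ is an average over the spanning trees of $K_{n,n}$. A tree contributes the element of $\mathfrak s$ that agrees with $g$ on it, with weight proportional to the product of its entries of $H$.

By (F2), each entry of $g-\hat g$ is an average of zeros and signed sums of $g$ over cycles. Therefore
$$|(A_Hg)_e|\le 2n\|g\|_\infty H_e,\qquad \|\log\Phi(W)-\log\Phi(W')\|_\infty\le\|W-W'\|_1. \tag{1}$$

**Runs.** A *run* is a solution of
$$\dot W=-A_{H(t)}\,g(t),\qquad H(t)=\Phi(W(t)),\qquad W(0)=0,$$
with $g$ measurable and $\|g(t)\|_\infty\le1$. Logit gradient flow on a $C^1$ loss $f$ is the case $g=\nabla f(H)$, after a rescaling of time. A general $g$ also allows the data and the rest of the network to change.

For $0\le k\le n-2$, put
$$\tau_k(H)=\frac1{1-\sigma_{n-k}(H)}.$$
The horizon is $\tau_{n-2}$.

## 3 Levels and legal paths

Call a matrix $h$ *balanced* if $\min h=0$ and every nonempty set $\{h\le s\}$ is a union of permutations. A *state* is a matrix modulo $\mathfrak s$. Unless we say otherwise, we represent it by its member in $\mathcal T$.

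**Lemma 3.1 (Levels).** *Every state $c$ has exactly one balanced representative $h(c)$. The map $h$ is positively homogeneous, and $\|h(c)-h(c')\|_\infty\le\|c-c'\|_1$. Let $\theta_k(c)$ be the least $s$ such that the graph $\{h(c)\le s\}$ has fewer than $n-k$ components. Then for all $\lambda\ge0$,*
$$\|\log\Phi(-\lambda c)+\lambda h(c)\|_\infty\le C,\qquad |\log\tau_k(\Phi(-\lambda c))-\lambda\theta_k(c)|\le C.$$

We call $h(c)_e$ the *level* of the cell $e$. A cell is *active* if its level is below $1$. For $\lambda=\log T$, the active entries are large enough to be trained within time $T$.

This suggests a game. A *move* is a segment in $\mathcal T$ such that every cell that changes is active along the whole segment. A *legal path* is a finite chain of moves; its reversal is also legal. A state is *reachable* if a legal path joins it to $0$. Define
$$\kappa(n,k)=\sup\{\theta_k(c):c\text{ reachable}\}.$$
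Sections 4 and 6 show that $1\le\kappa<\infty$.

**Theorem 3.2 (Runs and legal paths).**

*(a) For every run and every $T$, there is a reachable $c$ with $\|W(T)+\lambda c\|_1\le C$, where $\lambda=\log(1+T)+C$.*

*(b) For every reachable $c$ and all large $T$, some run has $W(T)=-c\log T$.*

*Consequently, every run satisfies $\tau_k(H(T))\le C(1+T)^{\kappa(n,k)}$, and the supremum over runs is $T^{\kappa(n,k)+o(1)}$.*

**Corollary 3.3 (Training time).** *Fix $n$, $k$, and $c_0\in(0,1)$. The least time in which $L$ runs can produce mixers with $\sigma_{n-k}(H_L\cdots H_1)\ge c_0$ is $L^{1/\kappa(n,k)+o(1)}$.*

## 4 Face viscosity

For $c\in\mathcal T$, let $F(c)=h(c)-c\in\mathfrak s$. Its entry $F_{ij}$ equals the mean of row $i$ of $h$, plus the mean of column $j$, minus the overall mean. This matrix records the Sinkhorn scalings. Let $D_m$ be the supremum of the change of an entry of $F$ along a legal path in the $m\times m$ game, from any start.

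When the rows and columns are split into square blocks, we call the cells outside the blocks *cross cells*. The restriction of a state to a block is a state of a smaller game, with its own levels and its own $F$.

**Lemma 4.1 (Last contact).** *Let a legal path end at $c$, let $\theta>1$, and take the components of $\{h(c)<\theta\}$ as blocks. Assume that some cross cell has level at most $1$ somewhere on the path. After the last such point, each block follows a legal path of its own game. Moreover, there is a nonempty set $M$ of cells inside the blocks, at most half of them in any one block, with*
$$\theta\le1+\frac1{|M|}\sum_{e\in M}\Delta\tilde F_e .$$
*Here $\Delta\tilde F$ is the change of the blocks' own matrices $F$ after that point.*

**Lemma 4.2 (Diameter).** *Every legal path in the $m\times m$ game has $\|\Delta c\|_1\le\frac12(2m)^{12m}$. Hence $D_m\le(2m)^{12m}$.*

*Proof sketch.* Order the cells by their last active time and add them one by one. A direct induction loses a constant factor per cell, which gives $2^{O(m^2)}$. The influence of a cell is at most its effective resistance, and these losses telescope to a power of the number of spanning trees.

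**Theorem 4.3 (Face viscosity).** *For all $n\ge k+2$,*
$$\kappa(n,k)\le1+(2k+2)^{12(k+1)}.$$
*Also, every run satisfies $\min_eH_e(t)\ge C^{-1}(1+t)^{-(2n)^{12n}}$.*

In comparison, the straight-through flow $\dot W=-g$ with $g=-I$ reaches $\tau_k\ge L$ in time $O(\log L)$. So the separation between polynomial and logarithmic time holds for every $k$.

## 5 An exponential amplifier

Some cells become active only after an excursion of the others. We can make the excursion, take a small step, return, and repeat. The next lemma turns this procedure into a criterion.

A *game* on a finite-dimensional space $V$ is a family of pairs $(\xi,U)$, with $\xi\in V$ and $U\subset V$ open. A move is a segment inside some $U$ and parallel to its $\xi$. The *class* of $x$ is the set of points joined to $x$ by finitely many moves. Let $E(x)$ be the span of all $\xi$ whose set $U$ meets the class of $x$. The game of Section 3 has this form.

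**Lemma 5.1 (Pumping).**

*(a) If the direction of a segment belongs to $E(x)$ at each of its points $x$, then the segment lies in one class.*

*(b) Suppose $sU\subset U$ for all $U$ and all $s\in(0,1]$. If $x\in E(x)$, then the class of $x$ contains $sx$ for all $s\in(0,1]$.*

**Lemma 5.2 (Amplifier).** *Let $m=4J+5$. In the $m\times m$ game, some legal path from $0$ reaches a state with*
$$\min_eF_e\le1-\frac{1.05^J}{8m^2}.$$
*Along this path, the levels vanish on a fixed connected spanning subgraph $Z$ of $K_{m,m}$.*

*Proof sketch.* Cells of level zero act as wires, and the other cells act as diodes that retain their current. Each stage adds two diodes. The first shifts the range of a voltage. The second switches the size of that shift. The two shifted ranges together are wider than the original range.

**Theorem 5.3 (Exponential lower bound).** *For all sufficiently large $k$ and all $n\ge k+2$, we have $\kappa(n,k)\ge1.01^k$.*

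The path behind this theorem keeps one $2\times2$ block at level zero. That block can serve as a clock, which removes the need for a time-dependent gradient.

**Theorem 5.4 (One smooth loss).** *For the same $k$ and $n$, there is a $C^\infty$ loss $f:\mathbb R^{n\times n}\to\mathbb R$ whose logit gradient flow from $W=0$ satisfies*
$$\limsup_{t\to\infty}\frac{\log\tau_k(H(t))}{\log t}\ge1.01^k .$$

So the exponential dependence on $k$ is unavoidable even under the hypotheses of the vertex viscosity theorem.

## 6 Four streams

**Lemma 6.1 (Small blocks).** *We have $D_1=0$, $D_2\le\frac12$, and $D_3\le\frac{27}{20}$.*

**Theorem 6.2 (Exact exponents).** *Whenever they are defined,*
$$\kappa(n,0)=1,\qquad\kappa(n,1)=\tfrac54,\qquad\kappa(n,2)\le\tfrac{67}{40}.$$
*For four streams, $\kappa(4,2)=\frac{67}{40}$.*

*Proof sketch.* Lemmas 4.1 and 6.1 give the upper bounds. For the last equality, we disconnect stream 4 while the other three streams have $F_{11}=-\frac4{15}$. We then move those three to a state with $F_{11}=\frac{13}{12}$. The least cross level gains half of the difference.

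## 7 Conclusion

The linear price of memory holds only when every stream difference must be kept. Losing one difference lowers it to $L^{4/5+o(1)}$. Losing $k$ differences leaves a polynomial price, with an exponent between $2^{-O(k\log k)}$ and $2^{-\Omega(k)}$. Appendix D lists the limits of these results.

## AI use statement

An AI system wrote this paper. The proofs have not been checked by a proof assistant or by numerical experiments.

# Appendix

**Roadmap.** Appendix A states classical tools. Appendix B proves two lemmas on balanced matrices. Appendix C proves the results in order, in numbered steps. Appendix D discusses limits and open problems.

## A Auxiliary results

Besides the theorems of Hall and of Birkhoff–von Neumann, we use the following.

**A.1 (Flow decomposition).** Each $\xi\in\mathcal T$ is a sum of at most $n^2$ terms $\alpha\gamma$, where $\gamma$ is a cycle vector and $0<\alpha\le|\xi_e|$ on the support of $\gamma$.

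**A.2 (Electrical networks; Lyons and Peres, 2016, Chapters 2 and 4).** Give each edge of a graph $S$ resistance one. Let $N(S)$ be the number of maximal forests, and let $R_S(e)\le1$ be the effective resistance across $e\in S$.

- If $e$ lies on a cycle, then $R_S(e)=1-N(S-e)/N(S)$.
- Adding edges does not increase $R_S(e)$.
- The unit current between two connected vertices is the gradient of a potential. By reciprocity and the maximum principle, its size on $e$ is at most $R_S(e)$.
- $N(K_{m,m})=m^{2m-2}$.

**A.3 (Horn and Johnson, 1991, Theorem 3.3.4).** $\prod_{i\le r}\sigma_i(AB)\le\prod_{i\le r}\sigma_i(A)\sigma_i(B)$.

## B Preliminary lemmas

**Lemma B.1 (Balance criteria).**

*(a) Let $Z$ be the support of a doubly stochastic matrix, and assume that $Z$ is connected. Then every cell can be completed to a permutation by cells of $Z$. In particular, a nonnegative matrix that vanishes on $Z$ is balanced.*

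*(b) Let $h\ge0$ have balanced square diagonal blocks. Assume that for $s\ne t$ the blocks $(s,t)$ and $(t,s)$ have the same minimum $y_{st}$. Assume also that the cells with $h\le\min_{t\ne s}y_{st}$ connect diagonal block $s$, for each $s$. Then $h$ is balanced.*

**Proof.**

⟨1⟩1. Part (a) holds.

A nonempty proper set of rows has at least as many neighbors in $Z$ as elements. Equality would disconnect $Z$. So Hall's condition survives the deletion of one row and one column.

⟨1⟩2. Part (b) holds.

Pair a cell of block $(s,t)$ with a minimal cell of block $(t,s)$. Complete the pair inside diagonal blocks $s$ and $t$ by (a), and use zero permutations in the others. For a cell in a diagonal block, use the balance of that block. ∎

**Lemma B.2 (Locality).** *Let $h$ be balanced, and let all cross cells of a block partition have level at least $\vartheta>0$. Let $\tilde h$ be the own levels of a block. Then $\tilde h-h$ sums to zero on every permutation of the block, and $\min(\tilde h,\vartheta)=\min(h,\vartheta)$ on the block.*

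**Proof.**

⟨1⟩1. The sums vanish.

The difference is additive, so its sum is the same on all permutations. Both matrices have least permutation sum zero, since a zero permutation of $h$ avoids the cross cells.

⟨1⟩2. Q.E.D.

Among cells with $h_e\ne\tilde h_e$, choose one that minimizes $s=\min(h_e,\tilde h_e)$, and suppose $s<\vartheta$. If $h_e=s$, then $e$ lies on a permutation of the block with $h\le s$. On it $\tilde h\ge h$ by the choice of $s$, with strict inequality at $e$. This contradicts ⟨1⟩1. The case $\tilde h_e=s$ is symmetric. ∎

## C Proofs

### C.1 Proofs for Section 3

**Proof of Lemma 3.1.**

⟨1⟩1. Every balanced $h\in c+\mathfrak s$ satisfies the first estimate.

For each cell $e$, choose a permutation matrix $P_e$ through $e$ on which $h\le h_e$. The matrix $K=\sum_e\exp(-\lambda h_e)P_e$ lies between $\exp(-\lambda h)$ and $n^2\exp(-\lambda h)$. All its row and column sums equal one number $z\in[1,n^2]$. Apply (1) to $-\lambda h$ and $\log(K/z)$, noting that $\Phi(\log(K/z))=K/z$.

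⟨1⟩2. A balanced representative exists and is unique, homogeneous, and Lipschitz.

For $\lambda\ge1$, the matrices $h^\lambda=-\lambda^{-1}\log\Phi(-\lambda c)\in c+\mathfrak s$ are nonnegative, and they are bounded by (1). Their minimum is at most $\lambda^{-1}\log n$. By Birkhoff–von Neumann, each $e$ lies on a permutation with $h^\lambda\le h^\lambda_e+\lambda^{-1}\log n!$. So every limit point is balanced. By ⟨1⟩1, any balanced representative equals $\lim h^\lambda$. Uniqueness and homogeneity follow, and (1) gives the Lipschitz bound.

⟨1⟩3. Q.E.D.

For $H=\Phi(-\lambda c)$, the number $1/\tau_k$ is the $(n-k)$-th smallest eigenvalue of the form $\sum H_{ij}(x_i-y_j)^2$. The graph $\{h<\theta_k\}$ has at least $n-k$ components. On unit vectors constant on them, the form is at most $C\exp(-\lambda\theta_k)$.

Conversely, the form dominates $C^{-1}\exp(-\lambda\theta_k)$ times the Laplacian of $\{h\le\theta_k\}$. The $(n-k)$-th eigenvalue of that Laplacian is positive, and only finitely many graphs occur. ∎

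**Proof of Theorem 3.2.**

⟨1⟩1. Part (a) holds.

Split $[0,T]$ into $q=\lfloor T\rfloor+1$ equal intervals with left ends $t_j$. By (1), $W$ and $\log H$ change by at most $C$ on each. Hence the increments $\Delta_j\in\mathcal T$ of $W$ satisfy $|\Delta_j|\le CH(t_j)$ entrywise.

Decompose each increment by A.1, and discard the terms with $\alpha\le1/q$. Their total norm is at most $C$. Applying the other terms in order gives a polygonal path $\tilde W$ from $0$. It stays within $C$ of $W(t_j)$ while it processes $\Delta_j$.

A cell that changes during this part has $H_e(t_j)\ge1/(Cq)$. By Lemma 3.1, $h(-\tilde W)_e<\log(1+T)+C=\lambda$ there. So $-\tilde W/\lambda$ is legal.

⟨1⟩2. Part (b) holds.

Let $\Gamma:[0,1]\to\mathcal T$ be a piecewise linear legal path from $0$ to $c$. By compactness, the changing cells have level at most $1-\eta$ for some $\eta>0$. Put $W(t)=-\Gamma(t/T)\log T$ and $g=-\dot W\oslash H$. Then $\dot W=-A_Hg$ by (F1), and $\|g\|_\infty=O(T^{-\eta}\log T)$ by Lemma 3.1.

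⟨1⟩3. Q.E.D.

The function $\theta_k$ is homogeneous and Lipschitz. Apply the second estimate of Lemma 3.1. ∎

**Proof of Corollary 3.3.** If time $T$ suffices, A.3 and Theorem 3.2 give
$$c_0^{\,n}\le\prod_l\sigma_{n-k}(H_l)\le\exp\big(-L/(C(1+T)^\kappa)\big).$$
Conversely, time $L^{1/\kappa+o(1)}$ gives a mixer with $\sigma_{n-k}(H)^L\ge c_0$. The transpose of a run is a run. An alternating product of $L$ factors $H$ and $H^\top$ has singular values $\sigma_i(H)^L$. ∎

### C.2 Proofs for Section 4

**Proof of Lemma 4.1.** Let $c'$ be the last point at which a cross cell has level at most $1$. Write $\Delta$ for changes from $c'$ to $c$, and $\tilde h$ for the own levels of the blocks. The blocks are square, because they contain a zero permutation.

⟨1⟩1. After $c'$, each block follows a legal path.

All cross levels are at least $1$, so no cross cell changes. Each move therefore has zero row and column sums inside each block. By Lemma B.2, its cells are active in the block's own game.

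⟨1⟩2. Let $\pi$ be a permutation through a cross cell, with all levels at most $1$ at $c'$. On the cells of $\pi$ inside blocks, $\Delta\tilde h\le\Delta h$.

At $c'$, Lemma B.2 with $\vartheta=1$ gives $\tilde h\ge h$ on these cells. At $c$, the same lemma with $\vartheta=\theta$ gives $\tilde h=h$ on a connected spanning subgraph of each block, and hence on the whole block.

⟨1⟩3. Q.E.D.

Replace the cross cells of $\pi$ by a set $M$ of cells inside blocks, so as to obtain a permutation $\pi^*$. If a block contains $j$ cells of $M$, then $j$ cross cells of $\pi$ lie in its rows and $j$ others lie in its columns. So $j\le|M|/2$.

Since $\Delta h-\Delta c\in\mathfrak s$, Lemma B.2 gives
$$\sum_\pi(\Delta h-\Delta c)=\sum_{\pi^*}(\Delta h-\Delta c)=\sum_{\pi^*}(\Delta\tilde h-\Delta c)=\sum_{\pi^*}\Delta\tilde F.$$
Each of the $|M|$ cross cells contributes at least $\theta-1$ on the left. By ⟨1⟩2, each other cell of $\pi$ contributes at least $\Delta\tilde F_e$. ∎

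**Proof of Lemma 4.2.** For a set $S$ of cells, let $r(S)$ be the size of a maximal forest, and put
$$\Psi(S)=(9m^2)^{r(S)}N(S)^4.$$
This function increases with $S$. An *$S$-path* is a legal path that changes only cells of $S$, and on which each cell of $S$ is active at some breakpoint, endpoints included. Write $\Delta F_{uv}=\psi_u-\psi_v$ for rows $u$ and columns $v$.

⟨1⟩1. It suffices to prove, for every $S$-path:

- (i) $|\psi_x-\psi_y|\le\Psi(S)$ whenever $S$ connects $x$ and $y$;
- (ii) $\|\Delta c\|_1\le3m^2\Psi(S)$.

A legal path is an $S$-path for the set of cells that it changes. Also, $6m^2\Psi(K_{m,m})\le(2m)^{12m}$ and $\|\Delta F\|_\infty\le2\|\Delta c\|_1$. We prove (i) and (ii) by induction on $|S|$. The empty case is trivial.

⟨1⟩2. The final levels satisfy $h_e\le2\Psi(S)$ on $S$, and $\sum_{e\in S}R_S(e)h_e\le\frac12\Psi(S)$.

Order $S$ as $e_1,e_2,\dots$ by last active breakpoint, latest first. Put $S_j=\{e_1,\dots,e_j\}$, $N_j=N(S_j)$, and $\Psi_j=\Psi(S_j)$. The tail from the last active breakpoint of $e_j$ is an $S_{j-1}$-path.

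Suppose $e_j$ closes a cycle in $S_j$. Then (i) for the tail gives $h_{e_j}\le1+\Psi_{j-1}\le2\Psi_{j-1}$. By A.2,
$$\Psi_j-\Psi_{j-1}\ge4\Psi_{j-1}(N_j/N_{j-1}-1)\ge4\Psi_{j-1}R_S(e_j).$$
Otherwise, (ii) and Lemma 3.1 give $h_{e_j}\le4m^2\Psi_{j-1}$, while $\Psi_j=9m^2\Psi_{j-1}$.

In both cases $h_{e_j}\le2\Psi_j$ and $R_S(e_j)h_{e_j}\le\frac12(\Psi_j-\Psi_{j-1})$. Sum over $j$.

⟨1⟩3. Q.E.D.

By reversal, ⟨1⟩2 also holds for the initial levels. Orient the cells from rows to columns, and let $\iota$ be the unit current from $x$ to $y$ in $S$. It is a gradient and $\Delta c$ is a circulation on $S$, so they are orthogonal. Therefore
$$|\psi_x-\psi_y|=|\langle\iota,\Delta F\rangle|=|\langle\iota,\Delta h\rangle|\le\sum_{e\in S}R_S(e)|\Delta h_e|\le\Psi(S).$$
This is (i). On $S$ we get $|\Delta c_e|\le|\Delta h_e|+|\Delta F_e|\le3\Psi(S)$, which gives (ii). ∎

**Proof of Theorem 4.3.** Let $c$ be reachable, with $\theta=\theta_k(c)>1$. Lemma 4.1 applies, since all levels start at zero. There are at least $n-k$ blocks, so each has size at most $k+1$. Hence $\theta\le1+\max_{m\le k+1}D_m$.

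For the second claim, Lemma 4.2 bounds all levels of reachable states by $(2n)^{12n}$. Apply Theorem 3.2(a) and Lemma 3.1. ∎

### C.3 Proofs for Section 5

**Proof of Lemma 5.1.**

⟨1⟩1. The class of $x$ contains a neighborhood of $x$ in $x+E(x)$.

Choose pairs $(\xi_i,U_i)$ whose vectors form a basis of $E(x)$, and a closed legal path from $x$ that visits every $U_i$. All small translates of this path are legal. At the visit to $U_i$, insert the move $\varepsilon_i\xi_i$ and continue on the translated path. For small $\varepsilon_i$, this is a legal path to $x+\sum\varepsilon_i\xi_i$.

⟨1⟩2. Q.E.D.

In (a), the classes partition the segment into relatively open sets, so only one occurs. In (b), scaling a legal path shows that $x\in E(x)\subset E(sx)$. Apply (a). ∎

**Proof of Lemma 5.2.** We first work on a sparse graph with integer vertices. *Wires* join consecutive integers. *Chords* join the ends of the intervals
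$$I_j=[-j,\,3j+3]\quad(0\le j\le J),\qquad I'_j=[3j,\,3j+3]\quad(1\le j\le J).$$
All these intervals have odd length. For each of them, let $p(I)$ have entries $-1,+1,\dots,-1$ on the wires of $I$. Let $\gamma(I)$ be the cycle vector obtained by adding the entry $1$ on the chord. Put $p_j=p(I_j)$ and $\ell_I(x)=\langle x,\gamma(I)\rangle$.

Let $V_j$ be the span of the cycle vectors with index at most $j$. In the *chord game* on $V_j$, all these $\ell_I$ must stay above $-1$, and we may move along $\gamma(I)$ where $\ell_I<1$. The class of $0$ contains a neighborhood of $0$.

⟨1⟩1. Suppose $\langle x,p_{j-1}\rangle$ has range $[-b,a]$ on a legal path $\Gamma$ through $0$ in $V_{j-1}$. Then on some legal path through $0$ in $V_j$, the range of $\langle x,p_j\rangle$ contains $[-\frac4{15}a,\ b+\frac45a]$.

The vector $\gamma(I_j)$ equals $-p_{j-1}$ plus five entries $\pm1$ on new edges. Let $q$ be its component orthogonal to $V_{j-1}$. Then $|q|^2=r+5$, where $r=\operatorname{dist}(p_{j-1},V_{j-1})^2\le|p_{j-1}-\gamma(I_{j-1})|^2=1$.

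The vector $\gamma(I'_j)$ uses only new edges. It has squared norm $4$ and inner product $3$ with $q$. So $q'=q-\frac34\gamma(I'_j)$ is orthogonal to $V_{j-1}$ and to $\gamma(I'_j)$, and $\langle q',\gamma(I_j)\rangle=r+\frac{11}4$. Put
$$z=\frac{a\,q}{r+5},\qquad z'=\frac{a\,q'}{r+11/4}.$$

Let $x\in\Gamma$ and $v=\langle x,p_{j-1}\rangle$. At both $x+z$ and $x+z'$, the old values $\ell_I$ are unchanged and $\ell_{I_j}=a-v\ge0$. The value $\ell_{I'_j}$ is nonnegative at $x+z$ and zero at $x+z'$. So both translates of $\Gamma$ are legal.

On each translate, the old directions are available at $x=0$, and $\gamma(I_j)$ is available where $v=a$. On the second, $\gamma(I'_j)$ is available as well. Hence $z\in E(z)$ and $z'\in E(z')$. By Lemma 5.1(b), both translates lie in the class of $0$. Finally,
$$\langle x+z,p_j\rangle=a-v-\frac a{r+5},\qquad\langle x+z',p_j\rangle=a-v-\frac a{r+11/4}.$$
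Take $v=-b$ in the first formula and $v=a$ in the second.

⟨1⟩2. On some legal path $\Gamma$ through $0$ in $V_J$, one wire coordinate varies by at least $1.05^J/(2m)$.

In $V_0$, the segment $\{t\gamma(I_0):|t|\le\frac16\}$ has $a=b=\frac12$. By ⟨1⟩1, each stage multiplies $a+b/1.05$ by at least $1.05$, because $\frac45+\frac4{15\cdot1.05}>1.05$. The vector $p_J$ has fewer than $m$ nonzero entries.

⟨1⟩3. There is a graph $Z\subset K_{m,m}$ that satisfies Lemma B.1(a) and contains a doubled copy of the wires.

Replace each integer of $I_J$ by two twins, and add single vertices at $-J-1$ and $3J+4$. Even positions give $m$ rows, and odd positions give $m$ columns. Let $Z$ consist of all cells between consecutive positions. Spreading mass one evenly between each two consecutive positions gives a doubly stochastic matrix with support $Z$.

⟨1⟩4. A translated copy of $\Gamma$ is reachable by a path whose levels vanish on $Z$.

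Let $V\subset\mathcal T_m$ be the space of states with a representative $\hat h$ that vanishes on $Z$. This representative is unique, and its entries off $Z$ are linear coordinates on $V$. If $\hat h\ge0$, it is the level matrix, by Lemma B.1(a). Restrict the game to the open cone in $V$ on which $\hat h>0$ off $Z$.

For $e\notin Z$, let $\xi_e\in\mathcal T_m$ have least Euclidean norm among matrices supported on $Z\cup\{e\}$ with entry $1$ at $e$. It is orthogonal to the cycles of $Z$, so it lies in $V$. The $\xi_e$ are independent, and hence form a basis of $V$.

For $x\in V_J$, let $\bar x$ have the entry $x_e/2$ on each of the four cells above an edge $e$, and zeros elsewhere. Then $\bar x\in V$, because the wires form a tree. Above a chord $I$, we have $\hat h(\bar x)=\ell_I(x)/2$.

Choose $w\in V$ with $\hat h(w)=\frac12$ above all chords. Choose each remaining coordinate of $w$ so that $\min_{x\in\Gamma}\hat h(\bar x+w)_e=\frac12$. The path $\bar\Gamma+w$ is legal, since its chord levels are $(\ell_I+1)/2$. Every cell is active somewhere on it, so $E(w)=V$. Lemma 5.1(b) joins $w$ to $sw$ for small $s$. One straight move joins $sw$ to $0$.

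⟨1⟩5. Q.E.D.

By ⟨1⟩2, some state on this path has $\|c\|_\infty\ge1.05^J/(8m)$. Its rows sum to zero, so some $c_e\ge1.05^J/(8m^2)$. At the end of the last earlier move that changed $e$, we have $F_e=h_e-c_e<1-c_e$. ∎

**Proof of Theorem 5.3.** Let $J=\lfloor(k-5)/4\rfloor$ and $m=4J+5\le k$. Let $\Lambda$ be the path of Lemma 5.2, and put $Y=1.01^k$. Since $1.01^4<1.05$, for large $k$ the function $\mu=\min_eF_e$ goes from $0$ to below $-2Y$ on $\Lambda$. We may assume $m\ge9$.

Split the streams into a group $B_0$ of size $m$, a group $B_1$ of size $2$, and singletons $B_2,B_3,\dots$. Let $\chi$ be the cycle vector on $B_1\times B_1$, scaled to Euclidean norm one. Restrict the game to the open cone in $\mathcal T\cap\chi^\perp$ on which all cross levels are positive. There a zero permutation uses two cells of $B_1\times B_1$. The condition $\langle h,\chi\rangle=0$ then forces all four to have level zero.

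⟨1⟩1. For $b\in\Lambda$ and a symmetric array $y$ with zero diagonal, let $X(b,y)$ equal $b$ on $B_0\times B_0$ and $y_{st}$ on every other block. Its levels are $h(b)$ on $B_0\times B_0$ and $y_{st}$ for $s,t\ge1$. The blocks $(0,s)$ and $(s,0)$ have least level $y_{0s}+\mu(b)/2$. This holds whenever these cross values are positive.

Write $F(b)_{ij}=\alpha_i+\beta_j$ with $\min\alpha=\min\beta$. Add $\alpha$ to the rows of $B_0$ and $\beta$ to its columns. Apply Lemma B.1(b).

⟨1⟩2. Put $\delta_s=|B_s|/m$ and $v_s=\mathbf 1_{B_s}-\delta_s\mathbf 1_{B_0}$. Suppose the off-diagonal entries of $y$ lie in $[\frac12,Y]$, and $y_{0s}=\min_{t\ge1}y_{0t}$. Then $v_sv_s^\top\in E(X(0,y))$.

At $b=0$, every direction in $\mathcal T_m$ is available. Follow $\Lambda$ until $y_{0s}+\mu/2$ first equals $\frac12$. By ⟨1⟩1 this is legal, and for some $i,j\in B_0$ the cells $\{i\}\times B_s$ and $B_s\times\{j\}$ are then active. The matrix
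$$(\mathbf 1_{B_s}-|B_s|\mathbf e_i)(\mathbf 1_{B_s}-|B_s|\mathbf e_j)^\top$$
is supported on active cells, except possibly $(i,j)$. Adding an element of $\mathcal T_m$ reroutes that entry through $Z$. So the matrix lies in $E(X(0,y))$.

Independent permutations of the rows and columns of $B_0$ preserve the game and fix $X(0,y)$. Averaging over them gives $v_sv_s^\top$.

⟨1⟩3. Let $x^*=X(0,y)$ with all off-diagonal $y_{st}=Y$, and put $u_s=\mathbf 1_{B_s}/|B_s|$. Then $(u_s-u_t)(u_s-u_t)^\top\in E(x^*)$ for all $s\ne t$.

If one index is $0$, use ⟨1⟩2. Otherwise, consider the ray from $x^*$ in the direction
$$\xi=\frac{2v_sv_s^\top}{1+2\delta_s}+\frac{2v_tv_t^\top}{1+2\delta_t}.$$
Modulo $\mathfrak s$, adding $2vv^\top$ lowers entry $(i,j)$ by $(v_i-v_j)^2$. Put $\omega=\frac{\delta_s^2}{1+2\delta_s}+\frac{\delta_t^2}{1+2\delta_t}\le\frac8{81}$. Along the ray:

- $y_{0s}$ and $y_{0t}$ fall at rate $1+\omega$, and the other $y_{0r}$ fall at rate $\omega$;
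- $y_{st}$ falls at rate $\frac1{1+2\delta_s}+\frac1{1+2\delta_t}\ge\frac{18}{13}>1+\omega$;
- the remaining entries fall at rates in $[0,1]$.

Stop when $y_{st}=\frac12$. Up to that point, ⟨1⟩2 applies to both $s$ and $t$. By Lemma 5.1(a), the segment lies in the class of $x^*$. At its end, all cells of $(B_s\cup B_t)^2$ are active.

⟨1⟩4. Q.E.D.

The matrices in ⟨1⟩3 span the symmetric elements of $\mathcal T$ that are constant on blocks. So $x^*\in E(x^*)$. Lemma 5.1(b) and one straight move show that $x^*$ is reachable. The whole path lies in $\chi^\perp$ and has level zero on $B_1\times B_1$. There are $n-m\ge n-k$ groups, so $\theta_k(x^*)=Y$. ∎

**Proof of Theorem 5.4.** Traverse the preceding path from $0$ to $x^*$ and back. Pause at its corners to obtain a smooth map $\Gamma:[0,1]\to\mathcal T\cap\chi^\perp$ that vanishes near $0$ and $1$. The changing cells have level at most $1-\eta$, for some $\eta\in(0,1)$.

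For $j\ge1$, let $s_j$ be the increasing affine map from $Q_j=[1-2^{1-j},1-2^{-j}]$ onto $[0,1]$. Put
$$W(z)=z\chi-j^2\Gamma(s_j(z))\quad(z\in Q_j),\qquad W(z)=z\chi\quad(z\le0).$$
For $z<1$, define
$$H(z)=\Phi(W(z)),\qquad v(z)=\exp\big(-(\log_2(1-z))^2\big),\qquad g=-v\,W'\oslash H.$$

⟨1⟩1. Every derivative of $\log\Phi$ of positive order is bounded.

By (F2), its differential is a combination of fixed linear maps. The coefficients are a softmax of linear functions of $\log\Phi$. Softmax has bounded derivatives of all orders, so induction on the order applies.

⟨1⟩2. The functions $g$ and $\varphi(z)=\int_z^1\langle g',H\rangle$ extend by zero to smooth functions on $\mathbb R$.

On $Q_j$, every fixed derivative of positive order of $W$, $\log H$, and $H$ is at most $\exp(O(j))$. Every fixed derivative of $v$, including $v$, is at most $\exp(-j^2+O(j))$.

On the closure of $\{W'_e\ne0\}$, the cell $e$ has level at most $1-\eta$ in $\Gamma$. There Lemma 3.1 and (1) give $1/H_e\le C\exp((1-\eta)j^2)$. So every fixed derivative of $g$ and of $\langle g',H\rangle$ is at most $\exp(-\eta j^2+O(j))$ on $Q_j$. All of them tend to zero as $z\to1$.

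⟨1⟩3. There is a smooth $f$ with $\nabla f(H(z))=g(z)$ for $0\le z<1$.

The four entries of $H(z)$ on $B_1\times B_1$ are bounded below, since their levels vanish. So some smooth $\zeta:\mathbb R^{n\times n}\to\mathbb R$ equals $\langle\chi,\log X\rangle$ along the curve. Then $\zeta(H(z))=\langle\chi,W(z)\rangle=z$. Put
$$f(X)=\langle g(\zeta(X)),X\rangle+\varphi(\zeta(X)).$$
Its gradient is $g(\zeta)+(\langle g'(\zeta),X\rangle+\varphi'(\zeta))\nabla\zeta$. The second term vanishes at $X=H(z)$.

⟨1⟩4. Q.E.D.

By (F1), $-A_Hg=vW'$. By uniqueness, the logit gradient flow from $0$ is $W(z(t))$, where $\dot z=v(z)$ and $z(0)=0$. It reaches the point of $Q_j$ with $\Gamma=x^*$ at a time $t_j\le\exp(j^2)$, and $t_j\to\infty$. At that time $\log\tau_k\ge j^2Y-C$, by Lemma 3.1. ∎

### C.4 Proofs for Section 6

**Proof of Lemma 6.1.** The case $m=1$ is trivial. For $m=2$, the levels are $0$ on one permutation and $x$ on the other, and $F\equiv x/2$. A nonconstant legal path has $x<1$, so $D_2\le\frac12$. Now fix a nonconstant legal path with $m=3$.

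⟨1⟩1. Each nonempty set $\{h>s\}$ with $s\ge0$ has one of five shapes. The table gives $c$ and $F$ for its indicator matrix.

| size | shape | $9c$ on the set | values of $9F$ |
|---|---|---|---|
| 1 | one cell | 4 | $5$ on that cell; otherwise $2$ or $-1$ |
| 2 | two cells of a permutation | 5 | $4$, $1$, or $-2$ |
| 3 | a permutation | 6 | $3$ |
| 4 | cross cells of a $2+1$ split | 4 | $8$ on the $1\times1$ block; otherwise $5$ or $2$ |
| 6 | complement of a permutation | 3 | $6$ |

Each cell lies in one even and one odd permutation, and each such pair meets in one cell. So the complement of a union of permutations is a product of a set of even permutations and a set of odd ones. This gives the shapes. The values follow from the formula for $F$.

Write $h$ as the combination of these nested indicators, with coefficients $x_1,x_2,x_3,x_4,x_6\ge0$ indexed by size. Off each set, its indicator has $9c\le2$. So $c$ is largest exactly on the cells of highest level, and
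$$\Sigma:=9\max c=4x_1+5x_2+6x_3+4x_4+3x_6\le6\max h. \tag{2}$$
Also, $x_6<1$, because some cycle is active.

⟨1⟩2. We may assume that each $2+1$ split has a cross cell of level at most $1$ somewhere on the path, and that $\Sigma\le6$ everywhere.

We subtract constant nonnegative matrices from the levels while keeping them balanced. This preserves legality and all changes of $F$.

If a split violates the first condition, its $2\times2$ block is active throughout. Its two cross blocks have equal minima, by balance. Lower its four cross levels together until one reaches $1$. Lemma B.1(b) preserves balance.

Next, suppose the maximum $\nu$ of all entries $c_e$ over the path exceeds $\frac23$. By (2), a cell with $c_e=\nu$ has level above $1$. So $c_e$ is locally constant at each such point, and hence equals $\nu$ on the whole path. The set of cells of highest level is therefore the same everywhere. Lower these levels together until $\nu=\frac23$, or until they meet the next level somewhere. No new sublevel set appears. In the second case the set has grown, and we repeat if necessary. The process ends.

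⟨1⟩3. Everywhere on the path, $4x_4+3x_6\le4$.

This is clear if $\theta=x_4+x_6\le1$. Otherwise apply Lemma 4.1 to a subpath that ends at the given point, reversed if necessary. The blocks have sizes $2$ and $1$. The own $F$ of the larger block starts nonnegative and ends at $x_6/2$. So $\theta\le1+x_6/4$.

⟨1⟩4. Q.E.D.

By the table, $9F_e\ge-x_1-2x_2\ge-\frac25\Sigma\ge-\frac{12}5$. If $e$ is the $1\times1$ block of the set of size $4$, then
$$9F_e\le2x_1+4x_2+3x_3+8x_4+6x_6\le\tfrac45\Sigma+\tfrac65(4x_4+3x_6)\le\tfrac{48}5.$$
For every other cell,
$$9F_e\le5x_1+4x_2+3x_3+5x_4+6x_6\le\tfrac54\Sigma+\tfrac94x_6\le\tfrac{39}4.$$
So $-\frac4{15}\le F_e\le\frac{13}{12}$. This interval has length $\frac{27}{20}$. ∎

**Proof of Theorem 6.2.**

⟨1⟩1. The upper bounds hold.

In Lemma 4.1 with $\theta=\theta_k$, the block sizes $m_i$ satisfy $\sum(m_i-1)\le k$. With Lemma 6.1, this gives $\kappa(n,0)\le1$, $\kappa(n,1)\le1+D_2/2\le\frac54$, and $\kappa(n,2)\le1+\max(D_2,D_3/2)\le\frac{67}{40}$.

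⟨1⟩2. $\kappa(n,0)\ge1$ and $\kappa(n,1)\ge\frac54$.

A symmetric nonnegative matrix with zero diagonal is balanced. Fix $\rho\in(0,1)$. For $r=n,n-1,\dots,2$, subtract $2\rho vv^\top$ from the state, where $v=\mathbf e_r-\frac1r\mathbf 1_{\{1,\dots,r\}}$. This adds $\rho(v_i-v_j)^2$ to level $(i,j)$. It is a move, because the levels on its support start at zero and stay at most $\rho$.

For $i<j$, step $r=j$ contributes $\rho$. Unless $(i,j)=(1,2)$, step $r=\max(i,2)$ contributes at least $\rho/4$ more. Let $\rho\to1$.

For the rest of the proof, let $n=4$ and raise the activity threshold to $1+\varepsilon$. Dividing a path by $1+\varepsilon$ restores the original game.

⟨1⟩3. For $b\in\mathcal T_3$, let $X(b;p,d)$ have upper left block $b$, and let its last row and last column be $w=(p,p+d,p+d,0)$. Put $y=\frac12\min_{i,j\le3}(w_i+w_j+F(b)_{ij})$. If $y\ge0$ and $\{h(b)\le y\}$ is connected, then the block has levels $h(b)$, and both cross blocks have least level $y$.

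Write $F(b)_{ij}=\alpha_i+\beta_j$ so that $\min(w_i+\alpha_i)=\min(w_j+\beta_j)$. Apply Lemma B.1(b).

⟨1⟩4. Let $b_1,b_-,b_+$ have the levels
$$I,\qquad\operatorname{diag}(0,\tfrac65,\tfrac65),\qquad\begin{pmatrix}7/4&0&1\\1&1&0\\0&1&1\end{pmatrix}.$$
The polygons $0\to b_1\to b_-$ and $0\to b_1\to b_+$ are legal. Also, $F(b_-)_{11}=-\frac4{15}$ and $F(b_+)_{11}=\frac{13}{12}$.

The interpolated matrices are balanced, by Lemma B.1(a) for the off-diagonal cells. Toward $b_-$, only $(2,2)$ and $(3,3)$ exceed level $1$. Toward $b_+$, only $(1,1)$ does. In each case, these entries of the representative in $\mathcal T_3$ equal $\frac23$ at both ends of the second segment, so they do not change.

⟨1⟩5. The state $X(0;1,\frac38)$ is reachable.

Move straight from $0$ to the levels
$$\begin{pmatrix}1&0&0&0\\0&0&0&1\\0&0&0&1\\0&1&1&0\end{pmatrix},$$
and then straight to $X(0;1,\frac38)$. The interpolated matrices are balanced by Lemma B.1(b). Only the cells $(2,4),(3,4),(4,2),(4,3)$ exceed level $1$.

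In $\mathcal T_4$, these four entries equal $\frac9{16}$ for the displayed matrix, and $(3p+4d)/8$ for $X(0;p,d)$. So they do not change on the second segment.

⟨1⟩6. The state $X(0;\frac{17}{15},\frac{11}{40})$ is reachable.

Consider the segment of states $X(0;p,d)$ with $3p+4d=\frac92$ and $1\le p\le\frac{17}{15}$. Its direction vanishes on the four cells of ⟨1⟩5. So it lies in the span of $\mathcal T_3$ and the cycle on $\{1,4\}^2$.

At each point of the segment, $\mathcal T_3$ is available. Move the block along $0\to b_1\to b_-$. On this path its zero cells are connected, and the minimum in ⟨1⟩3 is $y=p+F_{11}/2$. Since $p-\frac2{15}\le1\le p$, we can stop when $y$ first equals $1$. All four cells of $\{1,4\}^2$ are then active. Lemma 5.1(a) applies.

⟨1⟩7. Q.E.D.

From the state of ⟨1⟩6, move the block along $0\to b_1\to b_+$. Here $F\ge0$ and the block is connected at level $1$, so ⟨1⟩3 applies throughout.

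At $b_+$, the first row mean exceeds the other row means by $\frac14<\frac{11}{40}$, and the same holds for columns. So the minimum in ⟨1⟩3 is attained at $(1,1)$, and
$$\theta_2=\frac{17}{15}+\frac{13}{24}=\frac{67}{40}.$$
Let $\varepsilon\to0$. ∎

## D Discussion

### D.1 Limits

All results concern the exact Sinkhorn projection. The proof of Theorem 3.2(a) uses only a bound on increments, so the upper bounds also cover stochastic gradient descent with bounded steps and gradients. They do not cover Adam.

The exponents describe the fastest possible training, which typical training need not attain. The exact values in Section 6 use time-dependent gradients. The base $1.01$ is not optimized, and the amplifier improves on the small examples only for large $k$.

### D.2 Open problems

1. *The remaining logarithm.* Our two bounds on $\log\kappa(n,k)$ differ by a factor of order $\log k$. Is $\kappa(n,k)=2^{O(k)}$?
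2. *Dependence on the width.* The exponents for $k=0$ and $k=1$ do not depend on $n$. Is this true for every $k$?
3. *Convex losses.* We make no convexity claim for the loss of Theorem 5.4. How fast can the horizon grow under one convex loss?
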